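Claude

*Autonomous unpublished manuscript*

*Article*

# Oracle Rates for Deviance Forests in High-Dimensional Count Regression with Dependent Predictors

**Abstract**

When predictors are dependent, irrelevant variables can reduce the deviance and win splits, which obstructs the usual arguments for the sparse oracle rate of Random Forests. This study proves that greedy Poisson and Negative Binomial trees nevertheless attain that rate in probability. Independence and density bounds are replaced by a lower bound on the conditional entropy of the $s$ active predictors given the others. The mean is any Lipschitz function with almost everywhere nonzero partial derivatives that satisfies a qualitative visibility condition, which is automatic for log-additive models. The squared error at an independent test point is then $O_P((\log(2p)/n)^{2/(2+s)})$, without balanced splits, honesty, sufficient impurity decrease, or moments beyond the second. A typical path contains only $O_P(1)$ splits on irrelevant variables. This yields exact support recovery and, after refitting, mean squared error $O_P(n^{-2/(2+s)})$ whenever $\log p=o(n)$. A counterexample shows that, without refitting, the rate can fail in mean square.

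**Keywords:** high-dimensional analysis; count regression; Random Forest; dependent predictors; oracle rate; mutual information

**MSC:** 62G08; 62G20; 94A17

## 1. Introduction

Counts recorded in genomics, epidemiology, and insurance are often overdispersed [1] and accompanied by many correlated predictors. Penalized methods such as the Lasso [2] exploit sparsity but prescribe the form of the mean. Regression trees [3] and Random Forests [4] avoid this restriction, at the price of a data-dependent partition that is difficult to analyze.

Olaniran et al. [5] proposed forests that split on the Poisson or Negative Binomial (NB) deviance. Their main rate result (Theorem 2) states a mean squared error of $\tilde O(n^{-2/(2+s)})$ when a Lipschitz mean depends on $s$ of the $p$ predictors. This is the minimax exponent in $s$ dimensions [6]. They assume a density bounded above and below and balanced splits, and they suppose that every active coordinate is split on the order of $\log(n/k)$ times along a path, where $k$ is the leaf size. Their argument also uses that inactive variables have vanishing population gain. This can fail for dependent predictors, which their density assumption allows.

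Other analyses of greedy trees impose structure on the mean. Consistency is known for additive models [7], with a logarithmic rate under arbitrary dependence [8]. The sufficient impurity decrease (SID) condition gives polynomial rates whose exponent deteriorates with the SID constant [9,10]. The closest result is due to Xu, Cai, and Tan [11], who obtain pointwise minimax rates for CART up to logarithms. They assume SID, a density bounded above and below, sub-Gaussian responses, and further structural conditions in the sparse multivariate case. Near-minimax rates are also known for globally optimized trees [12], and deviance criteria are studied from a Bregman viewpoint in [13]. Some restriction on the mean is needed, since greedy trees can miss pure interactions [14].

The present work is motivated by the gap between these results and correlated designs. We allow the tree to choose irrelevant variables and show that it cannot do so often. Each such split consumes a fixed amount of mutual information, and the supply is bounded independently of $n$ and $p$.

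Our objective is to prove the oracle rate in this setting. Theorem 1 improves the rate statement of [5] in four respects:

- The density bounds are replaced by one entropy bound.
- The balance and split-count hypotheses are removed, and their in-probability versions are derived.
- No factor of $\log n$ appears.
- The response needs only a bounded conditional second moment.

We assume instead that the mean is visible to single splits and that the selected split is nearly greedy. The conclusion holds in probability, and Proposition 2 shows that it cannot be strengthened to mean square. Corollary 2 recovers the mean square rate by refitting, and Theorem 2 gives a uniform finite-sample version.

## 2. Mathematical Foundation

### 2.1. Model Specification and Splitting Criteria

We observe $n$ independent copies of $(\mathbf X,Y)\in[0,1]^p\times[0,\infty)$. The law $P$ and the dimension $p$ may change with $n$. For an active set $\mathcal S$ of fixed size $s\ge1$, write $\mathbf U=\mathbf X_{\mathcal S}$ and $\mathbf Z=\mathbf X_{\mathcal S^c}$, and suppose that
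$$\mathbb E[Y\mid \mathbf X]=\mu_0(\mathbf U).$$
We also write $\mu_0(\mathbf X)$ for this quantity. In error bounds, $\mathbf X$ is a test point independent of the training data and of the randomization.

#### 2.1.1. Splitting Criterion for Poisson and Negative Binomial Trees

A tree is grown on the sample or on a bootstrap sample of size $n$. Its empirical measure is $\hat P$, and observations are counted with multiplicity. The unit deviance is
$$\mathcal D(y,m)=2\int_m^y\frac{y-t}{V(t)}\,dt,\qquad V(t)=t+t^2/\hat\theta .$$
The dispersion $\hat\theta\in[\theta_0,\infty]$ may depend on the data, with $\theta_0>0$ fixed. The value $\hat\theta=\infty$ gives the Poisson deviance.

A split is an indicator $\xi=1\{x_j\le t\}$. Suppose it sends a fraction $\hat q$ of the observations in a node $A$ to the left. With $\hat\mu_A,\hat\mu_L,\hat\mu_R$ the sample means of the node and its children, the deviance decrease per observation is
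$$\Delta(A,\xi)=\hat q\,\mathcal D(\hat\mu_L,\hat\mu_A)+(1-\hat q)\,\mathcal D(\hat\mu_R,\hat\mu_A).$$

#### 2.1.2. Forest Construction and Prediction

A split is *admissible* if both children contain at least $k=k_n$ observations. Every node with an admissible split is split. The tree predictor $\hat\mu_T(\mathbf x)$ is the sample mean in the leaf $A_T(\mathbf x)$, computed from the observations used to grow $T$. The forest predictor $\hat\mu_n$ averages $B$ trees. Put
$$\delta_n=\sqrt{\log(2p)/k},\qquad \rho_n=(k/n)^{1/s}+\delta_n .$$

### 2.2. Theoretical Properties

**Definition 1** (Cells and split covariances). *A cell is a box $A$ with $P(A)>0$. Its side lengths are $h_j(A)$, and its active diameter is $d(A)=\max_{j\in\mathcal S}h_j(A)$. Under the conditional law $P_A$, let $\mu_A$ and $\sigma_A^2$ be the mean and variance of $\mu_0$, and set*
$$q=P_A(\xi=1),\qquad c_A(\xi)=\operatorname{Cov}_A(Y,\xi)=\operatorname{Cov}_A(\mu_0,\xi),\qquad G(A)=\sup_\xi|c_A(\xi)|.$$
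*The sample covariance of $Y$ and $\xi$ in $A$ is $\hat c_A(\xi)$, and the split used at an internal node is $\xi_A$.*

#### 2.2.1. Assumptions

The constants $H\ge0$, $L\ge1$, and $\kappa\in(0,1]$ and the function $\psi$ below do not depend on $n$.

- (B1) **Design:** $\mathbf U$ has a conditional density $r(\mathbf u\mid\mathbf z)$ with $\mathbb E\log r(\mathbf U\mid\mathbf Z)\le H$.
- (B2) **Smoothness:** $|\mu_0(\mathbf u)-\mu_0(\mathbf v)|\le L\|\mathbf u-\mathbf v\|_\infty$.
- (B3) **Moments:** $\mathbb E[Y^2\mid\mathbf X]\le L^2$.
- (B4) **Leaf size:** $\rho_n\to0$.
- (B5) **Randomization:** $\xi_A$ is admissible and attains at least $\kappa$ times the largest admissible deviance decrease.
- (B6) **Visibility:** For every $t>0$ there is $\psi(t)>0$ such that $G(A)\ge\psi(t)$ whenever $\sigma_A\ge t$.
- (B7) **Nondegeneracy:** $\mu_0$ does not depend on $n$, and its $s$ partial derivatives are nonzero Lebesgue-almost everywhere.

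Let $Q$ be the product of Lebesgue measure on $[0,1]^s$ and the law of $\mathbf Z$. Then (B1) says that $\mathrm{KL}(P_{\mathbf X}\|Q)\le H$. The law of $\mathbf Z$ is unrestricted. Condition (B5) holds for $\mathrm{mtry}=p$, and for any mtry if candidates are redrawn until it is met. Section 3 gives examples satisfying (B1) and (B6).

By Cauchy–Schwarz and (B2),
$$|c_A(\xi)|\le\sigma_A\sqrt{q(1-q)},\qquad |c_A(\xi)|\le q(1-q)L\,d(A),\qquad \sigma_A\le L\,d(A).\tag{1}$$

#### 2.2.2. Deviance Splits and Sampling Error

**Lemma 1** (Deviance and covariance). *Assume (B5), and put $\kappa_0^2=\kappa/(2+4L/\theta_0)$. If $\hat\mu_A\le2L$ and $\xi'$ is admissible, then*
$$|\hat c_A(\xi_A)|\ge\kappa_0\sqrt{\hat q(1-\hat q)}\,|\hat c_A(\xi')|,$$
*where $\hat q$ refers to $\xi_A$.*

**Proof.** If $\hat\mu_A=0$, both sides vanish. Otherwise, $V(t)\ge t$ and $\log x\le x-1$ give $\mathcal D(y,m)\le2(y-m)^2/m$. For $y\le m$, monotonicity of $V$ gives $\mathcal D(y,m)\ge(y-m)^2/V(m)$. For any split, the child means are $\hat\mu_A+\hat c_A/\hat q$ and $\hat\mu_A-\hat c_A/(1-\hat q)$, and one of them is at most $\hat\mu_A$. Hence
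$$\frac{\hat c_A(\xi)^2}{V(\hat\mu_A)}\le\Delta(A,\xi)\le\frac{2\,\hat c_A(\xi)^2}{\hat\mu_A\,\hat q(1-\hat q)}.\tag{2}$$
Apply the lower bound to $\xi'$ and the upper bound to $\xi_A$, and use (B5). $\square$

The conclusion also holds for squared-error splitting, whose decrease is $\hat c_A^2/(\hat q(1-\hat q))$. All upper bounds below therefore apply to CART as well.

Define the relative sampling error of a cell by
$$e(A)=\frac1{P(A)}\sup_\xi\Big(|(\hat P-P)(\xi1_A)|+|(\hat P-P)(Y\xi1_A)|\Big),$$
where $\xi\equiv1$ is included. For $m\ge1$, let $W_m$ be the supremum of $\sum_{\text{leaves }A}P(A)e(A)$ over all trees with at most $m$ leaves.

**Lemma 2** (Sampling error). *Under (B3), there is $C_1=C_1(L)\ge1$ such that:*

*(a) $\mathbb EW_m\le C_1\sqrt{m\log(2p)/n}$.*

*(b) If $e(A)\le1/2$, then $\hat P(A)/P(A)\in[1/2,3/2]$ and $\hat\mu_A\le2L$. Moreover, $|\hat\mu_A-\mu_A|$, $|\hat q-q|$, and $|\hat c_A(\xi)-c_A(\xi)|$ are at most $C_1e(A)$ for every split.*

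**Proof.** (a) We use the standard inequality
$$\mathbb E\sup_{E\in\mathcal E}|(P_n-P)(g1_E)|\le C\|g\|_{L^2(P)}\sqrt{v/n},\tag{3}$$
valid for the empirical measure $P_n$ and any class $\mathcal E$ of VC dimension at most $v\ge1$, with $C$ universal ([15], Theorems 2.6.4 and 2.14.1). Applying (3) again conditionally on the data gives the same bound, with $2C$, for a bootstrap measure.

For integer $m$, let $\mathcal E_m$ consist of all unions of leaves of a tree with $m$ leaves, allowing empty leaves. We count its traces on $N$ points; see [16] for related counts. A trace is determined by the tree shape, the split coordinates, the number of points in each leaf, and the selected leaves. Indeed, working down from the root, the size of a left child identifies its points. There are therefore at most
$$4^mp^m\binom{N+m}{m}2^m\le\big(8ep(1+N/m)\big)^m$$
traces, so $\mathcal E_m$ has VC dimension $O(m\log(2p))$.

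After one split is chosen in each leaf, the sets $A\cap\{\xi=1\}$ are leaves of a tree with at most $2m$ leaves. Grouping them by the sign of the deviation gives
$$W_m\le2\sum_{g\in\{1,Y\}}\ \sup_{E\in\mathcal E_{2m}}|(\hat P-P)(g1_E)|,$$
and (a) follows.

(b) Taking $\xi\equiv1$ gives the mass bound and $|\hat\mu_A-\mu_A|\le2Le(A)$. For $g\in\{\xi,Y\xi\}$, the sample and population means of $g$ in $A$ differ by at most $2(1+L)e(A)$. The covariance bound follows from $c_A=\mathbb E_A[Y\xi]-\mu_Aq$. $\square$

#### 2.2.3. The Information Cost of Wasted Splits

Lemmas 3–5 concern an arbitrary deterministic finite tree and the path of $\mathbf X$ through it. They apply to a fitted tree after conditioning on the data and the randomization.

Suppose $A$ is split on coordinate $j$. Let $\mathbf U_{-j}$ collect the active coordinates other than $j$, so that $\mathbf U_{-j}=\mathbf U$ when $j\notin\mathcal S$. Let $\iota(A)$ be the mutual information between $\xi_A$ and $\mathbf U_{-j}$ under $P_A$. The telescoping argument below is familiar from work on multivariate correlation [17] and on the information cost of communication protocols [18].

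**Lemma 3** (Information budget). *Under (B1), every tree satisfies*
$$\sum_{A\text{ internal}}P(A)\,\iota(A)\le(s+1)H.$$

**Proof.** Divide $\mathbf X$ into $s+1$ blocks, namely the individual active coordinates and $\mathbf Z$. Fix one block $\mathbf X'$, and let $\mathbf X''$ be the rest. Put $\mathcal I(A)=P(A)I_A(\mathbf X';\mathbf X'')$, where $I_A$ is mutual information under $P_A$. Mutual information is the smallest divergence to a product law, and $Q$ is a product across $(\mathbf X',\mathbf X'')$. Thus $\mathcal I\le H$ at the root.

If $\xi_A$ is a function of $\mathbf X'$, the chain rule gives
$$\mathcal I(A)-\mathcal I(A_L)-\mathcal I(A_R)=P(A)\,I_A(\xi_A;\mathbf X'')\ge P(A)\,\iota(A).$$
Otherwise $\xi_A$ is a function of $\mathbf X''$, and the left side is nonnegative by the same identity with the roles exchanged. Summing over the tree shows that splits in this block contribute at most $H$. Summing over blocks completes the proof. $\square$

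**Lemma 4** (Leaf mass along informative paths). *Assume (B1) and (B2), and let $\lambda,\varepsilon\in(0,1]$. Suppose every internal node of a tree satisfies*
$$|c_A(\xi_A)|\ge\lambda\max(\sigma_A,\varepsilon).\tag{4}$$
*Call a split on $j$ wasted if $j\notin\mathcal S$ or $h_j(A)<\lambda\varepsilon/L$. Then:*

*(a) Every child has at least a fraction $\lambda^2$ of its parent's mass.*

*(b) The number $N$ of wasted splits on the path of $\mathbf X$ satisfies $\mathbb EN\le2(s+1)H/\lambda^2$.*

*(c) For every $\eta\in(0,1)$ there is $a=a(\eta,\lambda,s,L,H)\in(0,1]$ such that, with probability at least $1-\eta$, the leaf containing $\mathbf X$ has mass at least $a\varepsilon^s$.*

**Proof.** Part (a) follows from (1) and (4).

(b) At a wasted split, let $g=\mathbb E_A[\mu_0\mid\mathbf U_{-j}]$. Then $|\mu_0-g|\le\lambda\varepsilon$ and $\operatorname{Var}_Ag\le\sigma_A^2$. Pinsker's inequality gives $\operatorname{Var}_A(\mathbb E_A[\xi_A\mid\mathbf U_{-j}])\le\iota(A)/2$. Consequently,
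$$\lambda\max(\sigma_A,\varepsilon)\le|\operatorname{Cov}_A(g,\xi_A)|+\lambda\varepsilon/2\le\sigma_A\sqrt{\iota(A)/2}+\lambda\varepsilon/2 .$$
Hence $\iota(A)\ge\lambda^2/2$, and Lemma 3 gives (b).

(c) Fix $j\in\mathcal S$. At each non-wasted split on $j$ along the path, with $A'$ the child containing $\mathbf X$, form the ratio
$$\frac{h_j(A')/h_j(A)}{P(A')/P(A)}.$$
The running product of these ratios is a nonnegative martingale with mean one. With probability at least $1-\eta/2$, all $s$ products stay below $2s/\eta$.

Just before the last non-wasted split on $j$, the product of the numerators is at least the current side length, hence at least $\lambda\varepsilon/L$. The last split has mass ratio at least $\lambda^2$. On the event above, the mass ratios of all non-wasted splits on $j$ therefore have product at least $\lambda^3\varepsilon\eta/(2sL)$. This also holds if there is no such split.

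The wasted splits contribute a factor of at least $\lambda^{2N}$. By (b), $N\le N_0:=4(s+1)H/(\lambda^2\eta)$ with probability at least $1-\eta/2$. Take $a=\lambda^{2N_0}\big(\lambda^3\eta/(2sL)\big)^s$. $\square$

#### 2.2.4. Regularity of Typical Cells

Call a cell *$b$-regular* if
$$bQ(A)\le P(A)\le Q(A)/b\qquad\text{and}\qquad G(A)\ge b\,d(A).$$
The next lemma turns the qualitative condition (B6) into a bound at all scales. Its second step uses the device of integrating split covariances over thresholds, as in [8].

**Lemma 5** (Typical cells are regular). *Assume (B1), (B2), (B6), and (B7). For every $\eta\in(0,1)$ there is $b\in(0,1)$, independent of $n$ and of the tree, such that with probability at least $1-\eta$ every cell on the path of $\mathbf X$ is $b$-regular.*

**Proof.** For probability measures $P',Q'$ and an event $E$, data processing gives
$$P'(E)\log(1/Q'(E))\le\mathrm{KL}(P'\|Q')+\log2.\tag{5}$$
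In particular, subsets of $[0,1]^s$ with small Lebesgue measure have small probability, uniformly in $n$.

*Step 1: variance.* By the chain rule, $\mathrm{KL}(P_A\|Q_A)$, computed for the predictors, is a nonnegative supermartingale along the path. It stays at most $H'=4(H+1)/\eta$ with probability at least $1-\eta/4$.

For $\beta\in(0,1]$, let $F_\beta$ be the set of $\mathbf u$ such that $|\mu_0(\mathbf u+t\mathbf e_j)-\mu_0(\mathbf u)|\ge\beta|t|$ for all $j\in\mathcal S$ and all $|t|\le\beta$ with $\mathbf u+t\mathbf e_j$ in the cube. By Rademacher's theorem and (B7), its Lebesgue measure tends to one as $\beta\to0$. Choose $\beta$ with $\mathbb P(\mathbf U\notin F_\beta)\le\eta/16$ for all $n$. By Doob's inequality, $P_A(\mathbf U\notin F_\beta)\le1/4$ along the whole path with probability at least $1-\eta/4$.

In a cell with both properties, let $E=\{\mathbf U\in F_\beta,\ |\mu_0-\mu_A|\le2\sigma_A\}$. Chebyshev's inequality gives $P_A(E)\ge1/2$, so $Q_A(E)\ge e^{-2H'}/4$ by (5). Cover each line parallel to the longest active side by at most $2/\beta$ intervals of length at most $\beta$. Within each interval, $E$ has diameter at most $4\sigma_A/\beta$. Fubini's theorem gives $Q_A(E)\le8\sigma_A/(\beta^2d(A))$. Therefore
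$$\sigma_A\ge b_1d(A),\qquad b_1=\beta^2e^{-2H'}/32.\tag{6}$$

*Step 2: split covariance.* By almost everywhere differentiability and (5), there is $t_0>0$ such that, with probability at least $1-\eta/4$, the active part $\mathbf u$ of the test point satisfies
$$|\mu_0(\mathbf v)-\mu_0(\mathbf u)-\nabla\mu_0(\mathbf u)\cdot(\mathbf v-\mathbf u)|\le\tfrac12b_1\|\mathbf v-\mathbf u\|_\infty\quad\text{for }\|\mathbf v-\mathbf u\|_\infty\le t_0 .$$
Suppose a cell on its path satisfies (6) and $d(A)\le t_0$. The remainder is then at most $\sigma_A/2$ on $A$. Also $\|\nabla\mu_0(\mathbf u)\|_1\le L$, and
$$|\operatorname{Cov}_A(\mu_0,X_j)|=\Big|\int c_A(1\{x_j\le t\})\,dt\Big|\le h_j(A)\,G(A).\tag{7}$$
Taking the covariance of the expansion with $\mu_0$ gives $\sigma_A^2\le L\,d(A)G(A)+\sigma_A^2/2$. Thus $G(A)\ge b_1^2d(A)/(2L)$. If instead $d(A)>t_0$, then (6) and (B6) give $G(A)\ge\psi(b_1t_0)\ge\psi(b_1t_0)\,d(A)$.

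*Step 3: mass.* The maximal cells with $P(A)<bQ(A)$ are disjoint and have total $P$-mass at most $b$. The maximal cells with $P(A)>Q(A)/b$ have total $Q$-mass at most $b$, so by (5) their $P$-mass is at most $(H+\log2)/\log(1/b)$. Choose $b$ so small that these two probabilities sum to at most $\eta/4$ and $b\le\min\{b_1^2/(2L),\psi(b_1t_0)\}$. $\square$

**Lemma 6** (Greedy splits of regular cells). *Assume (B2), (B3), and (B5). For $b\in(0,1)$, put $\tau=\kappa_0b/(32LC_1)$ and $\lambda=\kappa_0^2b^2/(128L^2)$. Suppose a node $A$ is $b$-regular and*
$$P(A)\ge\frac{8Lk}{bn},\qquad e(A)\le\tau\,d(A)\sqrt{\frac{k}{nP(A)}}.$$
*Then $A$ is split, and $|c_A(\xi_A)|\ge\lambda L\,d(A)$.*

**Proof.** Write $d=d(A)$ and $\zeta=C_1e(A)\le bd/(32L)$. Choose $\xi'$ with $|c_A(\xi')|\ge bd/2$. By (1), each of its children has conditional probability at least $b/(2L)$. By Lemma 2(b), their sample fractions are at least $b/(4L)$ and $|\hat c_A(\xi')|\ge bd/4$. Since $n\hat P(A)\ge4Lk/b$, the split $\xi'$ is admissible, so $A$ is split.

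Let $v=\hat q(1-\hat q)$ for $\xi_A$. Admissibility gives $v\ge k/(2n\hat P(A))\ge k/(3nP(A))$, so $\zeta\le\kappa_0bd\sqrt v/(16L)$. Lemma 1 yields
$$|c_A(\xi_A)|\ge\kappa_0bd\sqrt v/4-\zeta\ge\kappa_0bd\sqrt v/8 .$$
On the other hand, (1) gives
$$|c_A(\xi_A)|\le Ld(v+\zeta)\le Ldv+\kappa_0bd\sqrt v/16 .$$
Hence $\sqrt v\ge\kappa_0b/(16L)$. Substituting this into the lower bound proves the claim. $\square$

#### 2.2.5. High-Dimensional Selection Behavior and Rates

Let $K_j(\mathbf x)$ be the number of splits on coordinate $j$ along the path of $\mathbf x$.

**Theorem 1** (Intrinsic-dimension rate under dependence). *Assume (B1)–(B7). Then*
$$\hat\mu_T(\mathbf X)-\mu_0(\mathbf X)=O_P\Big((k/n)^{1/s}+\sqrt{\log(2p)/k}\Big).$$
*If also $\delta_n=O((k/n)^{1/s})$, then*
$$\sum_{j\notin\mathcal S}K_j(\mathbf X)=O_P(1),$$
*and for every $j\in\mathcal S$ both $K_j(\mathbf X)/\log(n/k)$ and its reciprocal are $O_P(1)$.*

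**Proof.** Fix $\eta\in(0,1)$. Take $b$ from Lemma 5, then $\tau$ and $\lambda$ from Lemma 6, and then $a$ from Lemma 4. For a constant $M\ge8L/b$ to be chosen, put
$$w=(M\rho_n)^s,\qquad\varepsilon=a^{-1/s}M\rho_n .$$
Then $w=a\varepsilon^s\ge8Lk/(bn)$, and $\varepsilon\le1$ for large $n$.

*Step 1: a pruned tree.* Call a cell *accurate* if
$$e(A)\le\tau\,(bP(A))^{1/s}\sqrt{k/(nP(A))}.$$
A $b$-regular cell has $bP(A)\le Q(A)\le d(A)^s$, so for such a cell accuracy implies the bound on $e(A)$ required in Lemma 6.

Follow $T$ down from the root, and stop at any node that violates one of four conditions: it is $b$-regular, it is accurate, $P(A)\ge w$, and $d(A)\ge\varepsilon$. By Lemma 6, a node meeting all four is split in $T$, and by (1) its split satisfies (4). Thus Lemma 4 applies to the resulting tree $T^\circ$, and every leaf of $T^\circ$ violates a condition.

Let $A^\circ$ be the leaf of $T^\circ$ containing $\mathbf X$. By Lemmas 4 and 5, with probability at least $1-2\eta$ the whole path is $b$-regular and $P(A^\circ)\ge w$.

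*Step 2: inaccurate leaves.* For $\ell\ge0$ with $w_\ell=2^\ell w\le1$, consider the inaccurate leaves of $T^\circ$ with mass in $[w_\ell,2w_\ell)$. Prune $T^\circ$ further by stopping at nodes of mass less than $w_\ell$. The leaves under consideration remain leaves. By Lemma 4(a), the new tree has at most $m_\ell=1/(\lambda^2w_\ell)$ leaves. By Lemma 2(a), the expected total mass of the leaves under consideration is at most
$$\frac{\mathbb EW_{m_\ell}}{\tau(bw_\ell)^{1/s}\sqrt{k/(2nw_\ell)}}\le\frac{\sqrt2\,C_1\delta_n}{\lambda\tau(bw_\ell)^{1/s}}\le\frac{\sqrt2\,C_1}{\lambda\tau b^{1/s}M}\,2^{-\ell/s}.$$
Choose $M$ so that the sum over $\ell$ is at most $\eta$. On an event $\Omega$ of probability at least $1-3\eta$, the path is regular and $A^\circ$ meets the first three conditions. Hence $d(A^\circ)<\varepsilon$ on $\Omega$.

*Step 3: prediction.* Since $A_T(\mathbf X)\subset A^\circ$, on $\Omega$ we have $|\mu_{A_T(\mathbf X)}-\mu_0(\mathbf X)|\le L\varepsilon$. The tree $T$ has at most $n/k$ leaves, so
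$$\mathbb E\,e(A_T(\mathbf X))\le\mathbb EW_{n/k}\le C_1\delta_n.\tag{8}$$
Lemma 2(b) gives $\hat\mu_T(\mathbf X)-\mu_{A_T(\mathbf X)}=O_P(\delta_n)$. Since $\eta$ is arbitrary, the first assertion follows.

*Step 4: split counts.* Under the additional hypothesis, $\varepsilon^s\asymp k/n$. Above $A^\circ$, every split on an inactive variable is wasted, so the number of such splits has bounded expectation by Lemma 4(b). On $\Omega$, the cell $A^\circ$ contains at most $2nP(A^\circ)\le2n\varepsilon^s/b=O(k)$ observations. Only $O(1)$ splits can therefore occur below it.

On $\Omega$, each split on $j\in\mathcal S$ above $A^\circ$ multiplies $h_j$ by $Q(A')/Q(A)\ge b^2\lambda^2$. Since $h_j(A^\circ)<\varepsilon$,
$$K_j(\mathbf X)\ge\frac{\log(1/\varepsilon)}{2\log(1/(b\lambda))}.$$
Finally, each split above $A^\circ$ multiplies the mass by at most $1-\lambda^2$, and $P(A^\circ)\ge k/n$. The depth of $A^\circ$ is thus at most $\lambda^{-2}\log(n/k)$. $\square$

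**Corollary 1** (Oracle prediction rate). *Assume (B1)–(B3) and (B5)–(B7). Let $\log(2p)=o(n)$ and $k\asymp n^{2/(2+s)}(\log 2p)^{s/(2+s)}$. For every fixed $B$,*
$$\big(\hat\mu_n(\mathbf X)-\mu_0(\mathbf X)\big)^2=O_P\Big(\big(\log(2p)/n\big)^{2/(2+s)}\Big).$$
*The same bound holds for the median of any number $B=B_n$ of trees.*

**Proof.** This choice of $k$ balances the two terms of $\rho_n$, and the constants in Theorem 1 are the same for every tree. A union bound handles the average. If the median has error greater than $t$, so do at least half of the trees. By Markov's inequality, this has probability at most twice the single-tree bound. $\square$

**Remark 1** (Role of mtry). *The condition $\mathrm{mtry}=o(p)$ of [5] cannot be combined with that paper's balance and split-count hypotheses. A balanced path has $O(\log(n/k))$ nodes, and each is offered a given coordinate with probability $\mathrm{mtry}/p$. That coordinate is then split only $o(\log(n/k))$ times in expectation. This is why we use (B5).*

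#### 2.2.6. Variable Selection and Refitting

Let $\mathbf X_0$ be one held-out predictor vector, and define
$$\hat{\mathcal S}=\big\{j:K_j(\mathbf X_0)>\sqrt{\log(n/k)}\big\}.$$
Let $\tilde\mu_n$ average the training responses over cubes of side $1/\lceil n^{1/(2+|\hat{\mathcal S}|)}\rceil$ in the selected coordinates, with value zero on empty cubes.

**Corollary 2** (Support recovery and mean square rate). *Assume (B1)–(B3) and (B5)–(B7). Suppose $t_n=n/\log(2p)\to\infty$, and take $k=\lceil n/\log t_n\rceil$, which does not require knowledge of $s$. Then $\mathbb P(\hat{\mathcal S}=\mathcal S)\to1$, and*
$$\mathbb E_{\mathbf X}\big[(\tilde\mu_n(\mathbf X)-\mu_0(\mathbf X))^2\big]=O_P\big(n^{-2/(2+s)}\big).$$

**Proof.** We have $k/n\to0$ and $\delta_n^2\le(\log t_n)/t_n=o((k/n)^{2/s})$. Theorem 1 therefore gives support recovery. On $\{\hat{\mathcal S}=\mathcal S\}$, the estimator is the cubic partitioning estimate in the true active coordinates. Under (B2) and (B3), that estimate with side $h$ has expected risk at most $C(s,L)\big(h^2+1/(nh^s)\big)$ for every design on the cube ([19], Theorem 4.3). Markov's inequality completes the proof. $\square$

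#### 2.2.7. A Uniform Bound under Balanced Splits

The constants in Theorem 1 depend on $\mu_0$. They become uniform, and (B7) can be dropped, under a balanced form of SID. As in [11], we use SID along a path instead of as a global contraction.

**Theorem 2** (Uniform finite-sample rate). *Assume (B1)–(B3) and (B5). Fix $\gamma\in(0,1/4]$, and require admissible splits also to give each child at least a fraction $\gamma$ of the observations. Suppose that, for some $\lambda_0\in(0,1]$, every cell has a split with*
$$2\gamma\le q\le1-2\gamma,\qquad|c_A(\xi)|\ge\lambda_0\sigma_A .$$
*For every $\eta\in(0,1)$ there is $C=C(\eta,s,L,H,\gamma,\lambda_0,\kappa_0)$ such that, whenever $\rho_n\le1/C$,*
$$\mathbb P\big(|\hat\mu_T(\mathbf X)-\mu_0(\mathbf X)|>C\rho_n\big)\le\eta .$$

**Proof.** Put $\lambda=\kappa_0\gamma\lambda_0/4$ and $\varepsilon=M\rho_n$, with $M$ chosen below. Taking $C\ge M$ ensures $\varepsilon\le1$. Form $T^\circ$ by stopping at nodes that violate one of
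$$\sigma_A\ge\varepsilon,\qquad P(A)\ge2k/(\gamma n),\qquad C_1e(A)\le\lambda\varepsilon .$$
At a node meeting all three, Lemma 2(b) shows that the postulated split is admissible and has $|\hat c_A|\ge\lambda_0\sigma_A/2$. Lemma 1 gives $|\hat c_A(\xi_A)|\ge2\lambda\sigma_A$. Hence $|c_A(\xi_A)|\ge\lambda\sigma_A$, which is (4).

For large $M$, Lemma 4(c) shows that $A^\circ$ violates the second condition with probability at most $\eta/4$. The bound (8) also holds for $T^\circ$, so the third is violated with probability at most $C_1^2/(\lambda M)\le\eta/4$. Otherwise $\sigma_{A^\circ}<\varepsilon$. Refining a partition cannot increase its approximation error, so
$$\mathbb E\big[(\mu_{A_T(\mathbf X)}-\mu_0(\mathbf X))^2\,1\{\sigma_{A^\circ}<\varepsilon\}\big]\le\varepsilon^2 .$$
Apply Markov's inequality to this bound and to (8), each at level $\eta/4$, and use Lemma 2(b). $\square$

## 3. Examples and Sharpness

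### 3.1. Example 1: Dependent Designs

A joint density bounded above by $c_{\max}$ satisfies (B1) with $H=\log c_{\max}$, since $\mathrm{KL}(P_{\mathbf X}\|Q)$ is at most the divergence from the uniform law. Thus (B1) covers the designs of [5] without their lower density bound.

For a Gaussian copula with correlation matrix $\Sigma$, direct computation gives
$$\mathbb E\log r(\mathbf U\mid\mathbf Z)=-\tfrac12\log\det\Sigma_{\mathcal S\mid\mathcal S^c}\le\tfrac s2\log\frac1{\lambda_{\min}(\Sigma)},$$
where $\Sigma_{\mathcal S\mid\mathcal S^c}$ is the conditional covariance. The block correlation matrix simulated in [5] therefore gives $H=(s/2)\log2$ for every $p$, although its copula density is neither bounded nor bounded away from zero.

### 3.2. Example 2: Visible Mean Structures

**Proposition 1** (Sufficient conditions for visibility). *Under (B2), condition (B6) holds in each of the following cases.*

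*(a) The design is arbitrary and $\mu_0=g(\sum_{j\in\mathcal S}f_j(u_j))$, where the $f_j$ are Lipschitz and $g$ is nondecreasing and Lipschitz on the range of their sum. This includes the log link.*

*(b) The function $\mu_0$ is nondecreasing in every coordinate, and $\mathbf X$ has a density $f$ with $f(\mathbf x\vee\mathbf y)f(\mathbf x\wedge\mathbf y)\ge f(\mathbf x)f(\mathbf y)$.*

*(c) SID holds, that is, $\sup_\xi c_A(\xi)^2/(q(1-q))\ge\lambda_0\sigma_A^2$ for all cells and a fixed $\lambda_0>0$.*

**Proof.** (a) Writing variances and covariances with an independent copy gives $\sigma_A^2\le\operatorname{Lip}(g)\operatorname{Cov}_A(\mu_0,\sum_jf_j)$. Integration over thresholds as in (7) bounds this by $\operatorname{Lip}(g)\sum_j\operatorname{Lip}(f_j)\,G(A)$. This is the argument of [8].

(b) The density inequality is preserved by restriction to a box, and it implies that nondecreasing functions have nonnegative covariance [20]. Apply this to $\mu_0$ and $L\sum_{j\in\mathcal S}x_j-\mu_0$. With (7), it gives $\sigma_A^2\le sL\,G(A)$.

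(c) By (1), $\lambda_0\sigma_A^2\le L\,G(A)$. $\square$

### 3.3. Example 3: Failure of the Rate in Mean Square

**Proposition 2** (Convergence in probability cannot be upgraded). *For every $\alpha\in(0,1)$ there are an integer $J$ and designs with $p\le n$ and joint density in $[1/2,3/2]$ having the following property. Let $s=1$, and let $Y$ be conditionally Poisson with mean $\mu_0(u)=2+\sin(2\pi Ju)$. For every $1\le k=o(n)$ and $B=n^{o(1)}$, the exactly greedy Poisson forest satisfies*
$$\mathbb P\Big(\mathbb E_{\mathbf X}\big[(\hat\mu_n(\mathbf X)-\mu_0(\mathbf X))^2\big]\ge n^{-\alpha}\Big)\to1 .$$

These models satisfy (B1)–(B3), (B6), and (B7), as well as the design, smoothness, and moment assumptions of [5].

**Proof.** *Step 1: the design.* Put $\beta=\alpha/4$, and choose an integer $m\ge2$ with $\cos(\pi/(2m))\ge2^{-\beta}$. Let $D_0=\lfloor\log_2n\rfloor$. Give every word $v$ over $\{-1,1\}$ of length less than $D_0$ its own independent uniform coordinate $Z_v$.

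The vector $\mathbf Z$ generates a word of length $D_0$. Starting from the empty word, append $1$ to the current word $v$ if $Z_v>1/2$, and append $-1$ otherwise. Let $R_v$ be the box on which the generated word begins with $v$. Let $\omega_v$ be the running sum of the letters of $v$, frozen when it reaches $\pm m$, and call $v$ *alive* if $|\omega_v|<m$. With $\omega(\mathbf Z)$ the final value, set
$$r(u\mid\mathbf z)=1+\frac{\omega(\mathbf z)}{2m}\sin(2\pi Ju),\qquad\text{so that}\qquad\mathbb E[Y\mid\mathbf Z]=2+\frac{\omega(\mathbf Z)}{4m}.$$
Along the generated word, $\cos(\pi\omega_v/(2m))/\cos^{|v|}(\pi/(2m))$ is a martingale. At each length, the fraction of alive words is therefore at least $n^{-\beta}$.

*Step 2: population decreases.* Let $v$ be alive with $|v|<D_0$. Put $\bar\mu=2+\omega_v/(4m)$ and
$$\Delta_0(t)=\tfrac12\mathcal D(\bar\mu+t,\bar\mu)+\tfrac12\mathcal D(\bar\mu-t,\bar\mu),$$
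which is strictly increasing in $t\in[0,1]$. On $R_v$, splitting $Z_v$ at $1/2$ has population decrease $\Delta_0(1/(4m))$. Given any other noise coordinate, the conditional mean is $\bar\mu\pm t$ with equal probabilities, for some $0\le t\le1/(8m)$. By Jensen's inequality, splits on such a coordinate gain at most $\Delta_0(1/(8m))$.

On $R_v$, both $\mu_0$ and the density of $U$ have period $1/J$. A split on $U$ therefore has covariance at most $\min\{2/J,\,2q(1-q)\}$ in absolute value. By the population version of (2), it gains at most $8/J$. Choose $J$ so that $8/J<\Delta_0(1/(8m))$ for each of the finitely many values of $\bar\mu$. Then $Z_v$ wins by a fixed margin.

*Step 3: empirical splits.* Let $D$ be the largest integer with $n2^{-D}\ge\max(2k,n^\beta)$. For $|v|\le D$, call a box *$v$-close* if it is obtained from $R_v$ by moving its thresholds by at most $n^{-\beta/10}$. Its symmetric difference with $R_v$ has mass $o(P(R_v))$, uniformly in $v$.

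With probability tending to one, $\max_iY_i\le\log n$ and $e(A)\le n^{-\beta/3}$ for all close boxes and all $B$ trees. To see the latter, bracket all thresholds on a grid of mesh $n^{-2}$. This leaves $\exp(O(\log^2n))$ sets, while $nP(A)\ge n^\beta/2$. Apply Bernstein's inequality and a union bound, first to the sample and then conditionally to each bootstrap sample.

Write $\Phi(y,q)=y\log(y/q)$, and let $y_L,y_R$ be the node averages of $Y\xi$ and $Y(1-\xi)$. The Poisson decrease equals
$$2\big[\Phi(y_L,q)+\Phi(y_R,1-q)-\Phi(y_L+y_R,1)\big].$$
On $\{0\le y\le q\log n,\ q\le1\}$, changing the arguments by $O(n^{-\beta/3})$ changes $\Phi$ by $O(n^{-\beta/3}\log^2n)$. Thus, for large $n$, empirical and population decreases on close boxes differ by at most $n^{-\beta/4}$. Population decreases on a $v$-close box and on $R_v$ differ by $o(1)$, because $\Phi$ is uniformly continuous on $\{q\le y\le3q,\ q\le1\}$.

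Consider a $v$-close node with $v$ alive and $|v|<D$. Splitting $Z_v$ at $1/2$ is admissible, so by Step 2 the tree splits on $Z_v$. Within this node, $Z_v$ is uniform, and the mean of $Y$ given $Z_v$ has a single jump, located exactly at $1/2$ and of size $1/(2m)+o(1)$. A threshold at distance $t$ from $1/2$ loses at least $ct$ in population decrease, for a fixed $c>0$. Indeed, it leaves a piece of mass $t$ whose mean differs from that of its child by at least half the jump. The selected threshold is therefore within $O(n^{-\beta/4})$ of $1/2$. By induction, every tree has a $v$-close node for every alive word of length $D$.

*Step 4: the error.* Each such node has at most $3\max(2k,n^\beta)$ observations, hence at most $6n^\beta$ leaves. The set of $\mathbf z$ lying in such a node in every tree has probability at least $n^{-\beta}/2$. For these $\mathbf z$, the function $u\mapsto\hat\mu_n(u,\mathbf z)$ is a step function with at most $6Bn^\beta$ pieces.

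Since $|\mu_0'|$ is bounded below on a fixed interval, a step function with $N$ pieces has squared $L^2$ distance at least $c'/N^2$ from $\mu_0$. As $r\ge1/2$, the mean squared error is at least $c''n^{-3\beta}B^{-2}$, which exceeds $n^{-\alpha}$ for large $n$. $\square$

## 4. Discussion of Results

Dependence affects typical and rare paths differently. On a typical path, Lemma 3 permits only boundedly many wasted splits, so dependence changes the constant but not the exponent. On rare paths, irrelevant variables can win until almost all observations have been used. Proposition 2 shows that these paths can dominate the mean squared error, even with one active variable and a density between $1/2$ and $3/2$.

Unlike the exponents in [9,10], ours does not depend on an impurity constant. Compared with [11], Theorem 1 dispenses with SID, density bounds, sub-Gaussian tails, and factors of $\log n$. The bounds of [11] are stronger in another respect, since they hold simultaneously at all points and adapt to local smoothness. Proposition 2 rules out such uniformity under our assumptions.

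## 5. Conclusions

Greedy deviance trees attain the intrinsic-dimension exponent in probability under an entropy condition on the design and qualitative conditions on the mean. Their split counts identify the active variables, and refitting gives the mean square rate $n^{-2/(2+s)}$ without logarithmic loss whenever $\log p=o(n)$.

Several limitations remain. The constants can be very large, and those of Theorem 1 depend on the mean function. Condition (B5) excludes unrestricted feature subsampling, and for a growing number of trees the bound is proved only for their median. Characterizing the dependent designs on which the averaged forest itself attains the oracle rate in mean square is a natural next step.

## Abbreviations and Key Symbols

| Term | Meaning |
|---|---|
| CART | Classification and Regression Trees |
| KL | Kullback–Leibler divergence |
| NB | Negative Binomial |
| SID | Sufficient impurity decrease |
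| VC | Vapnik–Chervonenkis |
| $d(A)$ | Longest active side of a cell |
| $G(A)$ | Largest absolute split covariance in a cell |
| $e(A)$ | Relative sampling error of a cell |
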